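# Learning Group Effects Without Learning the Groups: The Sample Complexity of Non-Targeted Trials with Finitely Many Effect Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-targeted trial enrolls subjects from several hidden groups, each with its own treatment effect. Mavroudeas et al. gave a consistent algorithm for finding the number of groups, their effects and their members. We determine, up to logarithmic factors, how many subjects each task needs at every accuracy. Suppose there are $\ell$ groups and it takes $K$ hypercubes to resolve their shapes. At fixed accuracy the three answers are $K^{1-1/(2\ell-2)}$, $K^{1-1/(2\ell-1)}$ and $K$. So the effects can be learned from a trial too small to reveal the groups. Our estimator needs neither counterfactuals nor a model for the propensity. We also show that for a fixed boundary constant there is no curse of dimensionality: with $d$ features, consistency is possible exactly when $n/\log(2d)\to\infty$.

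## 1 Introduction

When enrollment in a trial cannot be restricted to the sick, the average effect blends the benefit to one group with the harm to another. An analyst then wants the effect in each group, without being told what the groups are. We ask how large the trial must be.

We use the model of Mavroudeas, Magdon-Ismail, Bennett and Kuruzovich [13]. A subject has features $x\in[0,1)^d$, a treatment indicator $t\in\{0,1\}$, an outcome $y$, and a hidden level $c=h(x)\in\{0,\dots,\ell-1\}$. The trial is strongly ignorable, and
$$\mathbb E[y\mid x,t]=\mu_{t,h(x)},\qquad \mu_c=\mu_{1,c}-\mu_{0,c}.$$
The effects $\mu_c$ are separated. The *$k$-net* divides the feature space into $k^d$ half-open hypercubes of side $1/k$. A hypercube is *impure* if it meets two levels. The only assumption on the shape of the groups is that at most a fraction $\alpha k^{-\rho}$ of the $k$-net is impure.

There are three tasks. For each, we record the least number of subjects with which some algorithm succeeds with probability $0.9$ on every trial satisfying the assumptions in Section 3.

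- $n_{\rm lev}$: find the number of levels, given that it is at most $\ell$.
- $n_{\rm eff}(\epsilon)$: given $\ell$, estimate every $\mu_c$ to within $\epsilon$.
- $n_{\rm pop}(\epsilon)$: given $\ell$, output $\hat h$ that misassigns at most an $\epsilon$ fraction of the population.

The relevant numbers of hypercubes are
$$K=\alpha^{d/\rho},\qquad M=(\alpha/\epsilon)^{d/\rho}.$$
Order $K$ hypercubes make most of a net pure, and order $M$ make all but an $\epsilon$ fraction pure. The pre-cluster and merge algorithm (PCM) of [13] solves all three tasks as $n\to\infty$. It leaves three difficulties.

(i) Its guarantee reaches accuracy $\epsilon$ only at $n\approx M^2$. Even $K$ is often much larger than $n$, and then a typical cluster is empty.

(ii) Its theorem assumes an unbiased counterfactual for each subject.

(iii) Its rate $n^{-\rho/2d}$ deteriorates with $d$, which its authors identify as a curse of dimensionality.

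**Our Contribution.** We address all three. Define
$$S=\Big(\frac{M^{\ell-1}}{\epsilon^{2}}\Big)^{1/\ell}+\Big(\frac{(KM)^{\ell-1}}{\epsilon^{2}}\Big)^{1/(2\ell-1)},\qquad n_*=\frac1{\epsilon^2}+\min\Big(\frac K{\epsilon^{2}},\,S\Big).$$
The constants $C,\alpha_0,\epsilon_0$, and those hidden in $\lesssim$ and $\asymp$, never depend on $n$, $\alpha$ or $\epsilon$. The value of $C$ may change between occurrences.

**Theorem 1.1.** *Fix $d\ge1$, $\ell\ge2$ and $0<\rho\le1$. For all $\alpha\ge\alpha_0$ and $\epsilon\le\epsilon_0$:*

1. $n_{\rm lev}\asymp K^{1-1/(2\ell-2)}$.
2. $n_*/\log^CM\lesssim n_{\rm eff}(\epsilon)\lesssim n_*$. *The logarithm can be dropped if $S\le M^{-\nu}\min(M,K\epsilon^{-2})$ for a fixed $\nu>0$. In particular, $n_{\rm eff}(\epsilon_0)\asymp K^{1-1/(2\ell-1)}$.*
3. $M\lesssim n_{\rm pop}(\epsilon)\lesssim M\log(1/\epsilon)$.

The upper bounds allow any unknown propensity with overlap. The lower bounds hold even in a randomized trial that reveals every individual treatment effect.

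Part (2) is the main result. For two levels, $\rho=1$ and $d\ge3$, it gives the following optimal errors, up to logarithms.

| Trial size | Optimal error in the effects |
|---|---|
| $n\le K^{2/3}$ | constant |
| $K^{2/3}\le n\le K$ | $(K^2/n^3)^{1/(d+2)}$ |
| $K\le n\le K^{d/(d-2)}$ | $(K/n^2)^{1/(d+2)}$ |
| $n\ge K^{d/(d-2)}$ | $(K/n)^{1/2}$ |

In the second row the effects are estimated at a polynomial rate, although no algorithm recovers the subpopulations. The upper bound in the last row is an elementary vote among cluster averages. The work lies in attaining the middle rows and in showing that no row can be improved.

The constants in Theorem 1.1 depend on $d$. Those in the next theorem do not.

**Theorem 1.2.** *Fix $\ell\ge2$ and $0<\rho\le 1$. Let $\alpha\ge2\ell$, $\epsilon\le\epsilon_0$ and $R=(\alpha/\epsilon)^{1/\rho}$.*

1. *For every $d$, all three tasks can be solved with $\exp(CR\log^2R)\log(2d)$ subjects, with failure probability at most $\epsilon$.*
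2. *If $d\ge R$, each task needs $(\log d)/C$ subjects, and $n_{\rm pop}(\epsilon)\ge\exp(R/C)\log d$.*

*Hence, for fixed $\alpha$, uniform consistency in all three tasks is possible if and only if $n/\log(2d)\to\infty$.*

Part (3) of Theorem 1.1 is essentially the classical rate for recovering a boundary [10, 16], and is included for comparison. For the effects themselves, Kim, Kim and Kennedy [8] estimate cluster centers at rate $n^{-1/2}$, provided the outcome regressions can be estimated quickly enough. That is impossible when $n\ll K$. Virk, Mazaheri and Wu [17] recover latent effects from the moments of proxy variables. Kong and Valiant [9] showed that the fit of the best linear predictor can be estimated long before the predictor itself.

Our estimator adapts Prony's method, which identifies a mixture of $\ell$ coins from groups of $2\ell-1$ tosses [14]. Multiplying the outcomes of nearby subjects is a standard device in functional estimation [15]. The new step is to use two scales: only $\ell$ of the $2\ell-1$ subjects must be very close. Our lower bound uses moment matching [12], in a form closest to work on contaminated means [5, 11], and an intersection bound in the style of [1]. Its new step is to match moments using only labelings that obey the boundary condition at every scale.

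Theorem 1.2 is related to the junta theorems of Friedgut, of Dinur, Friedgut and Regev [6], and of Austin [2]. Biau [3] uses bounded influence as a statistical assumption. We derive bounded influence from the purity of two consecutive nets, using binary digits as in [4], and then apply a theorem of Kelman et al. [7].

## 2 Algorithm: Pre-Cluster at Two Scales and Match Moments

The algorithm takes the subjects $(x_i,t_i,y_i)$, tolerances $\eta\le\gamma$, and a trial number of levels $r\le\ell$.

> 1. [PRE-CLUSTER] Form coarse *blocks* and divide them into fine *cells*.
> 2. Split the subjects into $2\ell-1$ folds.
> 3. [MOMENTS] Multiply the outcomes of $r$ subjects from one cell and $\ell-1$ subjects from the block around it. Sum over all such tuples.
> 4. [MATCH] Find $r$ candidate levels that make the centered sums nearly vanish.

**Step 1.** Let $k=\lceil(\alpha/\gamma)^{1/\rho}\rceil$ and $k'=\lceil(\gamma/\eta)^{1/\rho}\rceil$. The blocks are the $k$-net and the cells are the $kk'$-net. At most a fraction $\gamma$ of the blocks and $\eta$ of the cells are impure. Write $\bar Z$ for the block containing the cell $Z$, and $|Z|$ for volume.

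**Step 2.** The fold sizes are independent Poisson variables with mean $n_0=n/(200\ell)$. By Markov's inequality, the subjects run out with probability at most $0.01$. We count this as a failure and analyze the folds as independent Poisson samples.

**Step 3.** A *probe* is a pair $\tau=(a,z)\in\{0,1\}\times[0,2]$. For a cell or block $Z$, let
$$U_j(Z;\tau)=\frac1{n_0|Z|}\sum_{i\in\text{fold }j}\mathbf 1[x_i\in Z,\ t_i=a]\,(y_i-z).$$
Given cell probes $\tau_1,\dots,\tau_r$ and block probes $\tau'_1,\dots,\tau'_{\ell-1}$, let
$$\hat\Psi(\tau,\tau')=\operatorname*{average}_{\text{cells }Z}\ \prod_{j=1}^{r}U_j(Z;\tau_j)\prod_{j=1}^{\ell-1}U_{\ell+j}(\bar Z;\tau'_j).$$
This is affine in each $z$. It is therefore determined by its values at the at most $4^{2\ell-1}$ *extreme* choices, in which every $z$ is $0$ or $2$. Only occupied cells contribute, so these values take near-linear time to compute.

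**Step 4.** A candidate is an array $\theta=(\theta_{a,j})\in[0,1]^{2\times r}$. Define $\operatorname{err}(\theta)$ as the maximum of $|\hat\Psi(\tau,\tau')|$ over all block probes and all cell probes of the form $\tau_j=(a_j,\theta_{a_j,j})$. Let $\hat\theta$ minimize $\operatorname{err}$ on a grid of mesh $\eta$. Output the differences $\hat\theta_{1,j}-\hat\theta_{0,j}$ in increasing order.

For the true candidate, every pure cell has a factor with mean zero, whatever happens in the rest of its block. The block factors serve only to tell the levels apart. This is why $\gamma$ can stay constant as $\eta\to0$.

**Note.** When $n\ge CK/\epsilon^2$, a vote suffices. Compute the treated average minus the control average in each block, taking $0$ if an arm is empty. Output $\ell$ centers that bring as many of these differences as possible within $\epsilon/2$ of a center.

**Extension to Arbitrary Baselines.** Suppose instead that independent unbiased individual effects $\mathrm{ITE}_i\in[-1,1]$ are supplied. Replace $t_i$ by a fair coin and $y_i$ by $(1+t_i\,\mathrm{ITE}_i)/2$. This gives our model with the effects halved, so the upper bounds then need no assumption on the untreated outcome.

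## 3 Sample Complexity: Proof of Theorem 1.1

The subjects are i.i.d., and the following hold.

**A1.** The feature density lies in $[\delta,\Delta]$, where $0<\delta\le1\le\Delta$.

**A2.** $y\in[0,1]$, $\mathbb E[y\mid x,t]=\mu_{t,h(x)}$, and $\mu_{c+1}-\mu_c\ge\kappa>0$.

**A3.** Each level has probability at least $\beta>0$.

**A4.** $p\le\mathbb P[t=1\mid x]\le1-p$, where $0<p\le1/2$.

**A5.** For every integer $k\ge1$, at most a fraction $\alpha k^{-\rho}$ of the $k$-net is impure.

**Discussion of Assumptions.** A1–A3 and A5 come from [13]. Bounded outcomes and overlap replace its assumptions about counterfactual estimates. Algorithms know the constants above, but not the density, the propensity or $h$. Implied constants may depend on $\ell,\rho,\delta,\Delta,\kappa,\beta,p$ and, in this section only, on $d$. The lower bounds in both theorems take $\kappa$ and $\beta$ below a threshold depending only on $\ell$.

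### 3.1 Upper Bounds

Let $\Psi=\mathbb E\hat\Psi$. Write $\lambda=n_0|Z|$ and $m=n_0|\bar Z|$ for a cell $Z$.

**Lemma 3.1.** *For all probes, $\operatorname{Var}\hat\Psi\lesssim n^{-1}(1+\lambda^{1-r})(1+m^{1-\ell})$.*

*Proof.* Each $U_j$ has mean at most $2\Delta$ in absolute value. Its variance is at most $4\Delta/\lambda$ on a cell and $4\Delta/m$ on a block. Different folds are independent, and so are disjoint regions.

Fix a block. Let $X$ be the average of the first product over its $m/\lambda$ cells, and let $W$ be the second product. Expanding the variance of a product of independent variables gives
$$\operatorname{Var}X\lesssim\frac{1+\lambda^{1-r}}m,\qquad \operatorname{Var}W\lesssim\frac{1+m^{2-\ell}}m,\qquad \mathbb EW^2\lesssim1+m^{1-\ell}.$$
Hence
$$\operatorname{Var}(XW)=\operatorname{Var}X\cdot\mathbb EW^2+(\mathbb EX)^2\operatorname{Var}W\lesssim m^{-1}(1+\lambda^{1-r})(1+m^{1-\ell}).$$
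Finally, $\hat\Psi$ averages $XW$ over $n_0/m$ independent blocks. ∎

The maximum of $|\hat\Psi-\Psi|$ is attained at an extreme choice of probes. By Chebyshev's inequality, if the bound in Lemma 3.1 is at most $\eta^2/C$, then with probability $0.99$,
$$|\hat\Psi-\Psi|\le\eta\quad\text{for all probes.}\tag{1}$$
We measure a candidate by
$$\operatorname{dist}(\theta)=\max_c\prod_{j=1}^r\max_{a}|\mu_{a,c}-\theta_{a,j}|.$$

**Lemma 3.2.** *There are constants $\gamma_0,C_2>0$ with the following property. If there are at most $\ell$ levels, $\gamma\le\gamma_0$, and (1) holds, then for all $\theta$,*
$$\operatorname{dist}(\theta)/C_2-C_2\eta\ \le\ \operatorname{err}(\theta)\ \le\ C_2(\operatorname{dist}(\theta)+\eta).$$

*Proof.* If a cell or block $Z$ is pure of level $c$, then $\mathbb EU_j(Z;(a,z))=w_a(Z)(\mu_{a,c}-z)$ with $\delta p\le w_a(Z)\le\Delta$. So, for the probes in Step 4, the term of $\Psi$ indexed by a pure cell is $O(\operatorname{dist}(\theta))$. The term of an impure cell is $O(1)$. This proves the upper bound.

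For the lower bound, choose a level $c^*$ and arms $a_1,\dots,a_r$ that attain $\operatorname{dist}(\theta)$. For each level $c\ne c^*$, A2 gives an arm $a$ with $|\mu_{a,c}-\mu_{a,c^*}|\ge\kappa/2$. Use $(a,\mu_{a,c})$ as a block probe. Fill any unused positions with $(0,2)$.

Pure blocks of levels other than $c^*$ now contribute zero. Pure blocks of level $c^*$ have total volume at least $\beta/\Delta-\gamma$. The terms of their cells all have the same sign, and each has size at least $(\delta p)^{2\ell-1}(\kappa/2)^{\ell-1}\operatorname{dist}(\theta)$. Impure blocks contribute $O(\gamma\operatorname{dist}(\theta)+\eta)$ in total. For small $\gamma_0$, the first part of this error is at most half the main contribution. ∎

**Part (1).** Take $\eta=\gamma$ to be a small constant, so that cells and blocks coincide. For $r\le\ell-1$, the variance is $O(n^{-1}+K^{2\ell-3}/n^{2\ell-2})$. So (1) holds for all these $r$, with probability $0.99$, once $n\ge CK^{1-1/(2\ell-2)}$.

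If there are at most $r$ levels, some grid candidate has $\operatorname{dist}\le\eta$. Suppose there are more. The points $(\mu_{0,c},\mu_{1,c})$ are $\kappa/2$ apart in the maximum norm, so one of them is at least $\kappa/4$ from all $r$ columns of $\theta$. Then $\operatorname{dist}(\theta)\ge(\kappa/4)^\ell$. For small $\gamma$, Lemma 3.2 separates the two cases. Output the least $r\le\ell-1$ with $\operatorname{err}(\hat\theta)\le2C_2\eta$, or $\ell$ if there is none.

**Part (2).** Take $r=\ell$, $\gamma=\gamma_0$ and $\eta=\epsilon/C$. Since $K\le M$, the variance is
$$O\Big(\frac1n+\frac{M^{\ell-1}}{n^\ell}+\frac{(KM)^{\ell-1}}{n^{2\ell-1}}\Big).$$
So (1) holds with probability $0.99$ once $n\ge C(\epsilon^{-2}+S)$. Lemma 3.2 then gives $\operatorname{dist}(\hat\theta)=O(\eta)$.

Each level therefore has a column of $\hat\theta$ within $O(\eta^{1/\ell})\le\kappa/8$. This matches levels and columns one to one. For a given level, the other $\ell-1$ factors in $\operatorname{dist}$ are at least $3\kappa/8$. Its own column is thus within $O(\eta)$, as required.

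Next consider the vote, with $n\ge CK/\epsilon^2$ and $\gamma=\beta/(500\Delta)$. Call a block *good* if it is pure and its difference of averages is within $\epsilon/2$ of its effect. Apply Chebyshev's inequality to the two arm sizes and then to the outcomes. A pure block is good with probability at least $1-\gamma$. So with probability $0.99$, all but a fraction $200\gamma$ of the blocks are good.

The true effects cover the good blocks, so the chosen centers miss a fraction at most $200\gamma$. The good blocks of each level make up at least $300\gamma$, so one of them is covered. Every $\mu_c$ is therefore within $\epsilon$ of a center. These centers are distinct because $\epsilon<\kappa/2$. The better of the two algorithms uses $O(n_*)$ subjects.

**Part (3).** Estimate the effects to within $\kappa/5$ by the vote. Take a net of $O(M)$ hypercubes with impure fraction at most $\epsilon/C$. Assign each hypercube the level whose estimate is nearest to its difference of averages. With $O(M\log(1/\epsilon))$ subjects, the Chernoff and Hoeffding bounds put this difference within $\kappa/4$ of the effect, with probability $1-\epsilon/C$, in each pure hypercube. Markov's inequality bounds the misassigned mass by $\epsilon$ with probability $0.99$.

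### 3.2 Lower Bounds

All our hard trials have uniform features, a fair coin for $t$, untreated outcome $0$, and a Bernoulli treated outcome. We reveal the treated outcome of every subject. For parts (1) and (2) we supply a Poisson number of subjects with mean $100n$, which is at least $n$ with probability $0.98$.

Let $k_0=\lfloor(\alpha/C_0)^{1/\rho}\rfloor$ for a large constant $C_0$. The blocks are now the $K'=k_0^d\asymp K$ hypercubes of the $k_0$-net. Split a block into $2^d$ equal children, for $J$ generations, to get $N=2^{dJ}$ cells.

A *dust* is a random set $F$ of cells, built by starting from the block. At generation $j$, each surviving cube keeps all its children if $\lfloor\rho j\rfloor=\lfloor\rho(j-1)\rfloor$. Otherwise it independently keeps a uniformly random half. A dust fills a fraction $q=2^{-\lfloor\rho J\rfloor}$ of its block and contains each cell with probability $q$. Note that $N\asymp q^{-d/\rho}$.

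**Lemma 3.3.** *Suppose $h$ is constant on cells, and in each block is constant outside a union of dusts. If at most $150K'$ dusts are used in total, then A5 holds.*

*Proof.* If $k<k_0$, then $\alpha k^{-\rho}\ge1$. So let $k\ge k_0$. An impure hypercube is connected, so it meets the surface of a block or of a cell in a dust. It therefore lies within distance $1/k$ of these surfaces, in the maximum norm.

For a cube of side $b\ge1/k$, this neighborhood of the surface has volume $O(b^d(bk)^{-1})=O(b^d(bk)^{-\rho})$. The blocks together contribute $O((k_0/k)^\rho)$.

For one dust, take the largest $j\le J$ with $2^jk_0\le k$. If $j=J$, its cells contribute $O(q(2^Jk_0/k)^\rho/K')$. If $j<J$, the whole neighborhood of its generation $j$ has volume at most $3^d2^{-\lfloor\rho j\rfloor}/K'$. Both are $O((k_0/k)^\rho/K')$. The total is $O((k_0/k)^\rho)$, which is at most $\alpha k^{-\rho}$ for large $C_0$. ∎

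**Part (1).** Consider the points $\frac14+\frac j{4\ell}$ with weights $\binom{2\ell-2}{j}2^{3-2\ell}$, for $0\le j\le2\ell-2$. The even indices give a distribution with $\ell$ atoms and the odd indices give one with $\ell-1$. Their moments agree through order $2\ell-3$, because a finite difference of order $2\ell-2$ annihilates polynomials of lower degree.

Give the blocks independent effects from one of these two distributions. A1–A5 hold with probability $0.99$. The two laws of the data in a block agree on outcomes with at most $2\ell-3$ subjects. The total variation distance for the whole trial is thus at most $K'(100n/K')^{2\ell-2}$. This is small unless $n\gtrsim K^{1-1/(2\ell-2)}$.

**Part (3).** Spread the levels evenly over the blocks. Fix one dust per block, with $4\epsilon<q\le8\epsilon$, and relabel its cells with independent fair bits. There are $K'N\asymp M$ cells in all. If $n\le K'N/100$, then with probability $0.98$ at least half the relabeled cells are empty. Flipping the labels of all empty relabeled cells preserves the posterior. So any $\hat h$ then errs on volume at least $q/4>\epsilon$ with conditional probability at least $1/2$.

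**Part (2).** Take the levels to be $\ell$ fixed slabs and shift all effects by $3\epsilon$. The Kullback–Leibler divergence is $O(n\epsilon^2)$, so $n_{\rm eff}(\epsilon)\gtrsim\epsilon^{-2}$.

For the main term we again shift all effects, and hide the shift by changing the distribution of $h$. Relabeling cells independently would violate A5, so we relabel only inside dusts. We first show that two dusts seldom overlap much. Let $V=4(J+1)\max(1,Nq^2)$.

**Lemma 3.4.** *The number $Y$ of cells common to two independent dusts in a block satisfies $\mathbb E\binom Yj\le2(2^{d+2}V)^j$ for all $j$.*

*Proof.* The common cubes form a branching process. Its offspring variable $\xi_i$ at generation $i$ is at most $2^d$. Let $w_i=\prod_{i<i'\le J}\mathbb E\xi_{i'}$. Then
$$w_i=2^{d(J-i)}4^{\lfloor\rho i\rfloor-\lfloor\rho J\rfloor}\le4\cdot2^{(d-2\rho)(J-i)}\le4\max(1,Nq^2),$$
so $\sum_{i=0}^Jw_i\le V$. Set $x_J=1/(2^{d+2}V)$, and define $1+x_{i-1}=\mathbb E(1+x_i)^{\xi_i}$. Then $x_{i-1}\le x_i\,\mathbb E\xi_i\,\exp(2^dx_i)$. By downward induction,
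$$x_i\le x_Jw_i\exp\Big(2^d\sum_{i'>i}x_{i'}\Big)\le x_Jw_ie^{1/2}\le2x_Jw_i.$$
Hence $\mathbb E(1+x_J)^Y=1+x_0\le2$. Now use $\binom Yjx_J^j\le(1+x_J)^Y$. ∎

Fix an integer $L\ge2\ell$. No constant below depends on $L$. Suppose for now that $C_1\epsilon L^2\le1$, for a large constant $C_1$, and choose $J$ so that
$$C_1\epsilon L^2\le q<2C_1\epsilon L^2.$$
Let $z_c=\frac14+\frac c{2\ell}$. The effects will be $z_c+s$, for $0\le s\le3\epsilon\le1/(4\ell)$. They lie in $[1/4,3/4]$.

Put $m=100n/K'$ and $\lambda=m/N$. In a cell with effect $z$, the numbers of ones and zeros have law
$$Q_z(a,b)=e^{-\lambda}\lambda^{a+b}z^a(1-z)^b/(a!\,b!).$$
These counts are sufficient, because positions within a cell are uniform. Note that $Q_z(a,b)$ is a polynomial in $z$ of degree $a+b$. For a labeling $h$ of the $N$ cells of one block, let $Q^s_h=\bigotimes_iQ_{z_{h_i}+s}$. We treat priors on $h$ as row vectors and functions of $h$ as column vectors. Inequalities between matrices are entrywise.

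*The infinitesimal shift.* Let $G$ be the $\ell\times\ell$ matrix that maps $(u(z_c))_c$ to $(u'(z_c))_c$ for every polynomial $u$ of degree less than $\ell$. Its rows sum to zero. So $G=g(T^+-T^-)$ for stochastic matrices $T^\pm$: take every entry of $T^-$ equal to $1/\ell$, and $g=\ell\max|G_{cc'}|$. A subscript $i$ means that a matrix acts on the label of cell $i$. Let $\Gamma=\sum_iG_i$.

*Imitating $\Gamma$ with dusts.* The Markov brothers' inequality gives $|u'(0)|\le2L^2\max_{[0,1]}|u|$ for polynomials of degree at most $L$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[0,1]$, of total variation $\|\sigma\|\le2L^2$, with $\int u\,d\sigma=u'(0)$ for all such $u$. Define
$$W^\pm_{v,F}=\prod_{i\in F}\big(I+v(T_i^\pm-I)\big),\qquad A=\frac gq\,\mathbb E_F\!\int(W^+_{v,F}-W^-_{v,F})\,d\sigma(v).$$
Each $W^\pm_{v,F}$ is stochastic and changes labels only in $F$. Let $\bar A$ be their average over a random sign, a random dust, and $v\sim|\sigma|/\|\sigma\|$. Then
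$$|A|\le\Lambda\bar A,\qquad \Lambda=4gL^2/q\le4g/(C_1\epsilon).$$
The moments $\sigma_j=\int v^jd\sigma$ vanish for $j\le L$, except that $\sigma_1=1$. Expanding the products over sets $B$ of cells gives
$$A-\Gamma=\frac gq\sum_{|B|>L}\mathbb P[B\subseteq F]\,\sigma_{|B|}\Big(\prod_{i\in B}(T_i^+-I)-\prod_{i\in B}(T_i^--I)\Big).\tag{2}$$
In particular, $A$ and $\Gamma$ agree on any function of at most $L$ cells.

*The priors.* Define a distribution on levels by
$$\pi_c\ \propto\ \prod_{c'\ne c}\big[(z_c-z_{c'})(z_c-z_{c'}-3\epsilon)\big]^{-1}.$$
Since $3\epsilon$ is at most half the spacing, every $\pi_c$ is at least some $\pi_*>0$ depending only on $\ell$. Let $\Phi$ be the stochastic matrix that draws $\phi(0),\dots,\phi(\ell-1)$ independently from $\pi$ and replaces $h$ by $\phi\circ h$. With $e_0$ the point mass at the all-zero labeling, set
$$\Pi=\sum_{r\ge0}2^{-r-1}e_0(\Phi\bar A)^r\Phi,\qquad \Pi_s=\Pi e^{-sA}.$$

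**Lemma 3.5.** *For $0\le s\le3\epsilon$, $\Pi_s$ is a probability distribution. If the blocks are labeled independently from $\Pi_s$, then A1–A5 hold with probability $0.98$.*

*Proof.* The map $\phi$ can be the identity, so $\Phi\ge\pi_*^\ell I$. Shifting the index $r$ shows that $\Pi\bar A\Phi\le2\Pi$. Hence $\Pi\bar A\le2\pi_*^{-\ell}\Pi$. For large $C_1$ it follows that
$$|\Pi_s-\Pi|\le\big(\exp(2\pi_*^{-\ell}s\Lambda)-1\big)\Pi\le\Pi/2.$$
The rows of $A$ sum to zero, so $\Pi_s$ has mass one.

Under $\Pi$, each cell has label distribution $\pi$. Under $\Pi_s$, each level therefore has expected volume at least $\pi_*/2$. Hoeffding's inequality over the blocks gives A3 with probability $0.99$, if $\beta\le\pi_*/4$ and $\alpha_0$ is large.

A labeling from the $r$th term of $\Pi$ is constant outside $r$ dusts. So the least number of dusts that a labeling needs has mean at most $1$ under $\Pi$, and at most $3/2$ under $\Pi_s$. Markov's inequality and Lemma 3.3 give A5 with probability $0.99$. ∎

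Let $P_s=\Pi_sQ^s$ be the law of the counts in one block.

**Lemma 3.6.** *$P_0$ and $P_{3\epsilon}$ agree on every outcome with at most $2\ell-2$ subjects.*

*Proof.* At such an outcome, $Q^s_h=\prod_iu_i(z_{h_i}+s)$ for polynomials with $\sum_i\deg u_i\le2\ell-2$. This depends on at most $L$ cells, and $\Gamma$ preserves the space of functions of those cells. So $e^{-3\epsilon A}$ acts on it by applying $e^{-3\epsilon G}$ in each cell. By Taylor's formula, $e^{-3\epsilon G}$ maps $(u(z_c+3\epsilon))_c$ to $(u(z_c))_c$ whenever $\deg u<\ell$. We are done if all degrees are less than $\ell$.

Otherwise exactly one polynomial, say $u_1$, has degree at least $\ell$. Let $\omega(z)=\prod_c(z-z_c-3\epsilon)$ and write $u_1=\omega v+\tilde u$ with $\deg\tilde u<\ell$. Since $u_1$ and $\tilde u$ agree at the points $z_c+3\epsilon$,
$$P_0-P_{3\epsilon}=\mathbb E_{h\sim\Pi}\Big[\omega(z_{h_1})\,v(z_{h_1})\prod_{i>1}u_i(z_{h_i})\Big].$$
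Every draw from $\Pi$ ends with a relabeling $\phi$. Condition on everything except the value of $\phi$ at the previous label of cell $1$. The expectation becomes $\sum_c\pi_c\,\omega(z_c)w(z_c)$, where $w$ is a polynomial of degree at most $\deg v+\sum_{i>1}\deg u_i\le\ell-2$.

By the choice of $\pi$, we have $\pi_c\,\omega(z_c)\propto\prod_{c'\ne c}(z_c-z_{c'})^{-1}$. The sum is thus a multiple of a divided difference of $w$ of order $\ell-1$, which is zero. ∎

**Lemma 3.7.** *If $\lambda\le1$, then*
$$\sum\big(\sqrt{P_{3\epsilon}}-\sqrt{P_0}\big)^2\ \lesssim\ \epsilon^2N\lambda^\ell\min(1,m)^{\ell-1}+\sum_{j>L}(C\lambda V)^j.$$

*Proof.* Let $\mathcal E$ be the set of outcomes with at least $2\ell-1$ subjects. A dot denotes $\partial/\partial s$. By Lemma 3.6 and Cauchy–Schwarz, the left side is at most
$$\frac{3\epsilon}4\int_0^{3\epsilon}\sum_{\mathcal E}\frac{\dot P_s^2}{P_s}\,ds,\qquad\text{where }\dot P_s=\Pi_s(\dot Q^s-AQ^s).$$
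Since $\Pi_s\ge0$, a second use of Cauchy–Schwarz bounds the integrand by $2\max_h\mathbb E[\mathbf 1_{\mathcal E}X_1^2+X_2^2]$. Here the expectation is under $Q^s_h$, and
$$X_1=\frac{(\dot Q^s-\Gamma Q^s)_h}{Q_h^s},\qquad X_2=\frac{((A-\Gamma)Q^s)_h}{Q^s_h}.$$

Let $n_i$ be the number of subjects in cell $i$. Then $X_1=\sum_i\xi_i$, where, at the counts of cell $i$,
$$\xi_i=\Big(\dot Q_{z_{h_i}+s}-\sum_cG_{h_ic}Q_{z_c+s}\Big)\Big/Q_{z_{h_i}+s}.$$
By the definition of $G$, $\xi_i=0$ if $n_i<\ell$. The effects lie in $[1/4,3/4]$, so $\xi_i^2\le C^{n_i}$. The law of $n_i$ does not depend on the effect, so $\mathbb E[\xi_i\mid n_i]=0$. The cross terms therefore vanish given all the $n_i$, and
$$\mathbb E[\mathbf 1_{\mathcal E}X_1^2]\le N\sum_{j\ge\ell}\frac{(C\lambda)^j}{j!}\,\mathbb P[\mathrm{Poisson}(m)\ge2\ell-1-j]\lesssim N\lambda^\ell\min(1,m)^{\ell-1}.$$
The last step uses $\lambda\le\min(1,m)$ and $\mathbb P[\mathrm{Poisson}(m)\ge r]\le\min(1,m)^r$ for $r\ge0$.

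By (2), $X_2$ is the difference of the two sums
$$\frac gq\sum_{|B|>L}\mathbb P[B\subseteq F]\,\sigma_{|B|}\prod_{i\in B}\zeta_i^\pm,\qquad \zeta_i^\pm=\frac{\sum_cT^\pm_{h_ic}Q_{z_c+s}}{Q_{z_{h_i}+s}}-1.$$
For a fixed sign, the $\zeta_i^\pm$ are independent and centered, so their products are orthogonal. Each vanishes when $n_i=0$ and has size at most $3^{n_i}$, so its variance is $O(\lambda)$. Also $\sum_{|B|=j}\mathbb P[B\subseteq F]^2=\mathbb E\binom Yj$. Lemma 3.4 now gives $\mathbb EX_2^2\lesssim\Lambda^2\sum_{j>L}(C\lambda V)^j$. Finally, $\epsilon\Lambda\lesssim1$. ∎

We can now finish. Squared Hellinger distance is subadditive over the $K'$ independent blocks. So the trials with $s=0$ and $s=3\epsilon$ are within total variation $0.1$ provided
$$\epsilon^2n\lambda^{\ell-1}\min(1,m)^{\ell-1}\le1/C\qquad\text{and}\qquad\lambda V\le K^{-2/L}/C.$$
By Lemma 3.5, an $\epsilon$-accurate algorithm would distinguish these trials with each error probability at most $0.14$. That is impossible.

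Our parameters satisfy
$$m\asymp n/K,\qquad \lambda\asymp L^{2d/\rho}n/M,\qquad \lambda Nq^2\asymp L^4n\epsilon^2/K,\qquad J+1\lesssim\log M.$$
The first condition holds as soon as $n$ is smaller than either term of $S$ by a factor $CL^C$. Therefore
$$n_{\rm eff}(\epsilon)\ \gtrsim\ L^{-C}\min\Big(S,\ \frac{\min(M,K\epsilon^{-2})}{K^{2/L}\log M}\Big).\tag{3}$$

Take $\epsilon_0\le1/(64C_1\ell^2)$. With $L=8\ell$, (3) gives $n_{\rm eff}(\epsilon_0)\gtrsim K^{1-1/(2\ell-1)}$. This also removes the restriction $C_1\epsilon L^2\le1$ from (3). Indeed, if the restriction fails, then $S\lesssim L^CK^{1-1/(2\ell-1)}$, while $n_{\rm eff}(\epsilon)\ge n_{\rm eff}(\epsilon_0)$.

Both terms of $S$ are weighted geometric means of $K$, $M$ and $\epsilon^{-2}$, so $S\le2\max(M,\epsilon^{-2})$. If $M\le\epsilon^{-2}$, then $n_*\asymp\epsilon^{-2}$ and the slab bound suffices. Otherwise $S\le2M$, and (3) with $L=2\ell+\lceil\log K\rceil$, together with the slab bound, gives $n_*/\log^CM$. Under the extra condition in part (2), take $L=2\ell+\lceil4/\nu\rceil$ instead. Then (3) gives $n_{\rm eff}(\epsilon)\gtrsim S$. This completes the proof of Theorem 1.1.

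## 4 Growing Dimension: Proof of Theorem 1.2

Constants in this section do not depend on $d$. Purity in a single net says little, since its $k^d$ hypercubes can be labeled arbitrarily. Purity in two consecutive nets is far more restrictive.

Regard a uniform point as the independent binary digits of its coordinates. For a $\{0,1\}$-valued function $f$, let $\operatorname{Inf}(f)$ be the sum, over all digits, of the probability that flipping the digit changes $f$. Fix $k\ge3$ and put $\gamma=\alpha k^{-\rho}$. Note that $\gamma\ge1/k$.

**Lemma 4.1.** *Let $X=h^{-1}(c)$ and $b=\lceil\log_2(2k^2d)\rceil$. There is a $\{0,1\}$-valued function $f$ of the first $b$ digits of the coordinates that differs from $\mathbf 1_X$ on volume at most $3\gamma$ and has $\operatorname{Inf}(f)\lesssim\gamma k\log k$.*

*Proof.* Let $\mathcal J\subseteq\{0,\dots,k-1\}^d$ index the hypercubes of the $k$-net that lie inside $X$. For $u\in[0,1]^d$, let
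$$E_u=\bigcup_{j\in\mathcal J}\prod_{i=1}^d\Big[\frac{j_i}{k+u_i},\ \frac{j_i+1+u_i}{k+u_i}\Big).$$
These sets increase in each $u_i$. We have $E_0\subseteq X$ and $|X\setminus E_0|\le\gamma$. The set $E_{\mathbf 1}$ is a union of hypercubes of the $(k+1)$-net, each of which meets $E_0$. Each is inside $X$ or impure, so $|E_{\mathbf 1}\setminus X|\le\gamma$.

The volume $|E_u|$ is a smooth function of $u$ that grows by at most $2\gamma$. By the mean value theorem, there is $u_0\in(0,1)$ with $\sum_i\partial_i|E_u|\le2\gamma$ at $u=u_0\mathbf 1$. Let $E$ be the set at this point.

On a line parallel to axis $i$, suppose $E$ comes from $a$ of the $k$ indices, forming $r$ maximal runs. Its length on the line is $(a+ru_i)/(k+u_i)$, with derivative $(rk-a)/(k+u_i)^2$. We claim that the total influence of the digits of $x_i$ on this line is at most
$$(8+2\log_2k)(rk-a)/k.$$
Flipping digit $j$ moves a point by $2^{-j}$, so it has influence at most $4r2^{-j}$. There are three cases.

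- If $a\in\{0,k\}$, the influence is zero.
- If $r\ge2$, the total is at most $4r\le8(rk-a)/k$.
- If $r=1$ and $a<k$, each digit also has influence at most $2(k-a)/k$, since the complement has length at most $(k-a)/k$. Use this for $j\le\log_2k$. The remaining digits contribute at most $8/k$.

Averaging over lines and summing over $i$ gives $\operatorname{Inf}(\mathbf 1_E)\lesssim\gamma k\log k$.

Now freeze all digits after the $b$th. By averaging, some choice does not increase the total influence. Membership in $E$ is decided by comparing each coordinate with at most $2k$ endpoints. So freezing changes the function on volume at most $2kd\,2^{-b}\le\gamma$. ∎

**Lemma 4.2.** *There is a family $\mathcal H$ of labelings, with $\log|\mathcal H|\le\exp(Ck\log^2k)\log(2d)$, such that every $h$ satisfying A5 with at most $\ell$ levels agrees with a member of $\mathcal H$ outside volume $O(\gamma)$.*

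*Proof.* We use Theorem 1.3 of [7]. For any $\{0,1\}$-valued function $f$ of finitely many bits, with Fourier–Walsh coefficients $\hat f(B)$, and any $w\ge1$,
$$\sum_{|B|\le w}\hat f(B)^2\log\frac1{\hat f(B)^2}\ \lesssim\ \sum_{|B|\le w}|B|\log(|B|+1)\hat f(B)^2+\operatorname{Inf}(f).$$
Recall also that $\sum_B|B|\hat f(B)^2=\operatorname{Inf}(f)/4$.

Take $f$ from Lemma 4.1, $w=\lceil k\log k\rceil$ and $T=\lceil\exp(k\log^2k)\rceil$. The coefficients of degree above $w$ have squared mass $O(\gamma)$. The right side above is $O(\gamma k\log^2k)$, so the remaining coefficients with $\hat f(B)^2<1/T$ also have squared mass $O(\gamma)$. At most $T$ coefficients are left.

Round these to multiples of $1/(10T)$ and threshold the resulting polynomial at $1/2$. By Chebyshev's inequality, this gives a set that differs from $h^{-1}(c)$ in volume $O(\gamma)$. There are at most $\big((db+1)^w(20T+1)\big)^T$ such sets. For each list of $\ell$ of them, put in $\mathcal H$ the map that assigns to $x$ the index of the first set containing it, or $0$ if there is none. ∎

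**Part (1).** Take $k=\lceil CR\rceil$, so that $\gamma$ is a small multiple of $\epsilon$. On half the subjects, run least squares over the functions $(x,t)\mapsto\theta_{t,\tilde h(x)}$, where $\tilde h\in\mathcal H$ and the entries of $\theta$ are multiples of $1/k$ in $[0,1]$. At the stated sample size, Hoeffding's inequality puts every empirical squared loss within $1/k$ of its mean, with probability $1-1/k$.

Let $\hat e(x)$ be the difference between the two fitted arms. Lemma 4.2, A1 and A4 give
$$\int(\hat e(x)-\mu_{h(x)})^2\,dx\lesssim\gamma.$$
So $|\hat e(x)-\mu_{h(x)}|\le\kappa/8$ outside volume $C_3\gamma$, for a constant $C_3$.

The function $\hat e$ has at most $\ell$ values. Keep those taken on volume greater than $C_3\gamma$. Each is within $\kappa/8$ of an effect, and by A3 every effect is represented. Merge kept values that are within $\kappa/4$ of one another. The merged groups correspond one to one, in order, to the levels. At most volume $(\ell+1)C_3\gamma$ is misassigned or unassigned.

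Finally, use the other half of the subjects to take a difference of averages in each group. Its bias is $O(\gamma)$, and its random error is $O(1/k)$ with probability $1-1/k$. This proves part (1).

**Part (2).** We use Bernoulli trials as in Section 3.2, and the following calculation. Let $\phi:[0,1)\to[-1,1]$ have mean zero, and pick a coordinate $i$ uniformly among $d'$ choices. Draw $r$ subjects with outcomes $\mathrm{Bernoulli}((1+\phi(x_i))/2)$. Compare this with outcomes that are fair coins. The likelihood ratios for two different coordinates have inner product $1$, and each has second moment at most $2^r$. Hence
$$\chi^2\le2^r/d'.\tag{4}$$

Let the levels be equal slabs in a random coordinate, with equally spaced effects centered at $1/2$. If $n\le\frac12\log_2d$, then (4) shows that the data are close to fair coins. (Here $d\ge R$ is large because $\epsilon_0$ is small.) This holds with $\ell$ or $\ell-1$ slabs, with spacing $1/(2\ell)$ or $1/(4\ell)$, and with the slabs in increasing or decreasing order. Solving the three tasks would respectively distinguish these three pairs. So each task needs $(\log d)/C$ subjects.

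For the last bound, let $w=\lfloor(\alpha/(40\epsilon))^{1/\rho}\rfloor-1\asymp R$. Divide the region $x_1\ge20\epsilon$ into $\ell$ equal slabs along $x_1$. Divide the region $x_1<20\epsilon$ into $2^w$ boxes according to the first digits of $x_2,\dots,x_{w+1}$. In each box, independently choose a fair bit and one of the remaining coordinates, of which there are at least $d/2$. The label is the first digit of that coordinate, flipped if the bit is $1$. The impure fraction of the $k$-net is at most
$$\ell/k+20\epsilon\min(1,(w+1)/k)\le\alpha k^{-\rho},$$
so A5 holds.

Suppose $n\le2^w\log_2d/100$, and reveal the level of every subject. With probability $0.98$, a given box has at most $\frac12\log_2d$ subjects. By (4), its bit then cannot be guessed with probability above $0.55$. A labeling that errs on less than a quarter of the box determines the bit, because any two candidates differ on at least half of the box.

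So the fraction of boxes on which $\hat h$ errs by at least a quarter has mean at least $0.4$. It exceeds $0.2$ with probability at least $1/4$, and then the total error exceeds $\epsilon$. This completes the proof of Theorem 1.2.

## 5 Conclusion

The three goals of a non-targeted trial have different costs. Counting the levels is cheapest, estimating their effects comes next, and finding the subpopulations is most expensive. A trial can therefore establish that a treatment harms some group, and by how much, well before it can say who is harmed.

With the boundary constant held fixed, the number of features enters only through its logarithm. Holding it fixed is a real restriction: a boundary that weighs all $d$ features equally can force $\alpha$ to grow with $d$.

Several questions remain. We have not determined the logarithmic factors in Theorem 1.1, or whether the factor $\log^2R$ in Theorem 1.2 is needed. Our algorithms are given $\alpha$ and $\rho$. The search in Section 4 takes time polynomial in $d$ only when $R$ is fixed.
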